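# Independence by Splicing

Claude

*Autonomous unpublished manuscript*

In an underdeterministic causal model, a structural equation can permit several values without giving any of them a probability. The central result about such models is Wysocki's (2023) *independence theorem*: variables that are d-separated by a set are independent given that set. His proof establishes four graphoid axioms and the causal Markov condition, and then calls on a theorem of Verma and Pearl (1988).

I'll prove the theorem from the definitions. Given two solutions, I build a third by copying some values from the first, copying some from the second, and solving for the rest. Verifying the construction takes two observations about a single edge. The assumptions are Wysocki's: finitely many variables, no cycles, and equations that always return at least one value. Ranges may be infinite.

After comparing the argument with its predecessors (§1) and recalling the models (§2), I state the theorem, which now has the Markov condition as a corollary (§3). I then turn to the result with the longest proof in Wysocki's paper, that dependent variables are causally related or share a cause (§4). A sharper version follows from looking at where two solutions first differ. The proofs come after the conclusion (§5), in §6, and rely on no outside results.

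## 1 Motivation

D-separation is a condition on paths, whereas independence is a condition on solutions. The known proofs connect the two by an intermediate theorem, and that theorem carries much of the work.

For Wysocki, it is Verma and Pearl's result that every relation obeying the graphoid axioms and the Markov condition respects d-separation. Lauritzen, Dawid, Larsen, and Leimer (1990) instead show that d-separation is equivalent to separation in another graph, the moralized ancestral graph. Darwiche (2009, ch. 4) uses a pruned graph. Fritz and Klingler (2023), whose result covers finite possibilistic networks, use string diagrams. If you start from one of these reformulations, independence follows quickly (Henson, Lal, & Pusey, 2014; Di Guardia, Ehrhard, Evrard, & Faggian, 2026). To obtain the theorem about blocked paths, though, you must also prove that it satisfies the reformulation's hypothesis.

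Two arguments are closer to mine. Chernozhukov et al. (2024, §7.C), following a sketch by Nevin Zhang, prove the probabilistic theorem by enlarging the separated sets, showing that the enlarged sets are still d-separated, and factorizing. De Lara, Chancelier, and Heymann (2021, prop. 6) show that d-separation holds just when the conditioning set can be divided between the two sides so that they share no ancestor, once edges leaving that set are ignored. The graphical fact I need is essentially one direction of their proposition, which they prove with a calculus of relations and a partition of the conditioning set into equivalence classes. Collecting the nodes reachable by unblocked paths is also an old device (Geiger, Verma, & Pearl, 1990).

My contribution is the short argument, and it is short because it treats the two sides differently. One side receives every node that can't be reached from the other, whether relevant or not. The other receives only those reachable nodes that are, or are ancestors of, its own variables or the conditioning ones. With this choice, it suffices to check a node against its parents. There is no auxiliary graph, no second separation statement to prove, no repeated rerouting of paths, and no algebra of independence statements.

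## 2 Models

A *model* $\mathfrak M$ has finitely many variables, or nodes. Each has a range, a set of parents, and an equation, which maps every assignment of values to the parents to a non-empty subset of the range. Edges run from parents to children. The graph is acyclic, and I fix a topological order, in which parents precede their children.¹

An assignment *satisfies* $V$'s equation if it gives $V$ one of the values that the equation returns for the values it gives $V$'s parents. A *solution* is an assignment over all variables that satisfies all equations. An event is *possible* if it happens on some solution, and two events are *co-possible* if they happen on the same one.

I write $\vec X$ for a set of variables and $\vec X\vec Z$ for a union. A node *leads to* $\vec X$ if it belongs to $\vec X$ or has a descendant there.

Here is a case, adapted from Pearl's (2000) sprinkler. It may rain ($R$), and the sprinkler may run ($K$). Either wets the lawn ($L$). If the lawn is wet, the dog may get muddy ($D$). The gardener grumbles ($G$) just when it rains and the dog is muddy. All ranges are $\{0,1\}$, and commas separate the permitted values:

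$$R\leftarrow 0,1\qquad K\leftarrow 0,1\qquad L\leftarrow\max(R,K)\qquad D\leftarrow 0,L\qquad G\leftarrow\min(R,D).$$

An *intervention* replaces the equations of some variables with equations that have no arguments. In particular, $\mathfrak M_{\vec F=\vec f}$ is the model in which the variables $\vec F$ are frozen at the values $\vec f$.

¹ Wysocki also requires each parent to make a difference to its child. The proofs work with or without that requirement.

## 3 Independence and the causal Markov condition

Let $\vec X$ and $\vec Y$ be disjoint, and let $\vec Z$ be any set, which may overlap them. Wysocki calls $\vec X$ and $\vec Y$ *independent given* $\vec Z$ if any possible values of $\vec X\vec Z$ and of $\vec Y\vec Z$ that agree on $\vec Z$ are co-possible. In terms of solutions,

$$\begin{aligned}\vec X\perp\vec Y\mid\vec Z\quad\text{iff}\quad&\text{for any solutions } s,t \text{ that agree on }\vec Z,\\ &\text{some solution agrees with } s \text{ on }\vec X\vec Z\text{ and with } t \text{ on }\vec Y\vec Z.\end{aligned}\tag{1}$$

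Call such a solution a *splice* of $s$ and $t$.

A *path* is a sequence of distinct nodes, each joined to the next by an edge in either direction. A single node counts as a path. An interior node is a *collider* if both its edges on the path point into it. $\vec Z$ *blocks* a path if some interior non-collider is in $\vec Z$ or some collider doesn't lead to $\vec Z$. It *d-separates* $\vec X$ and $\vec Y$ if it blocks every path between them.

The **independence theorem** says that in every model,

$$\text{if }\vec Z\text{ d-separates }\vec X\text{ and }\vec Y,\text{ then }\vec X\perp\vec Y\mid\vec Z.\tag{2}$$

The proof (§6.1) exhibits the splice. Call a path *open* if none of its edges points out of a node in $\vec Z$ and all its colliders lead to $\vec Z$. Call a node *reached* if an open path runs to it from $\vec X$. Let

$$\vec S=\{\text{reached nodes that lead to }\vec X\vec Z\},\qquad \vec T=\{\text{unreached nodes}\}.\tag{3}$$

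To splice $s$ and $t$, copy $s$ on $\vec S$, copy $t$ on $\vec T$, and solve for the remaining nodes.

An illustration: $L$ d-separates $R$ and $D$. From $R$ you reach $L$, $G$, and, through the collider $L$, also $K$. So $\vec S=\{R,K,L\}$ and $\vec T=\{D\}$, with $G$ left over.

Table 1. A splice in the garden model.

| | $R$ | $K$ | $L$ | $D$ | $G$ |
|---|---|---|---|---|---|
| $s$ | **1** | **0** | **1** | 0 | 0 |
| $t$ | 0 | 1 | 1 | **1** | 0 |
| splice | 1 | 0 | 1 | 1 | 1 |

The gardener grumbles in the splice but in neither original, which is why leftover nodes must be solved for rather than copied.

The argument also yields the *causal Markov condition* (§6.2):

$$X\perp\vec N\mid\vec P,\tag{4}$$

where $\vec P$ are $X$'s parents and $\vec N$ are all nodes other than $X$ and its descendants. The *intervention corollary* comes along too: intervening on nodes that don't lead to $\vec Y$ leaves the possible values of $\vec Y$ unchanged.

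## 4 Type causation

On Wysocki's definition, $Z$ *causes* $X$ if, for some contingency $\vec F=\vec f$ with $Z\notin\vec F$ and some values $z,z'$, a value of $X$ is possible in $\mathfrak M_{\vec F=\vec f\wedge Z=z}$ but not in $\mathfrak M_{\vec F=\vec f\wedge Z=z'}$.

Following Hausman and Woodward (1999), he asks three things of this relation. Causes and effects should be dependent, intermediaries should screen off, and dependence should have a causal source. The last is the difficult one: if $X$ and $Y$ are dependent given $\emptyset$, then under one contingency some $Z$ is or causes $X$ and is or causes $Y$. His proof (2023, §§7.4–7.5) uses the independence theorem, an inductively proved agreement theorem, and a search through the common ancestors.

By (1), $X$ and $Y$ are dependent just when some events $X=x$ and $Y=y$ are possible but not co-possible. The **common cause theorem**, in the form I'll prove, says that for any such pair of events there are a contingency $\vec F=\vec f$, a variable $Z\notin\vec F$ (which may be $X$ or $Y$), and values $z,z'$ such that

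$$\begin{aligned}&\text{in }\mathfrak M_{\vec F=\vec f\wedge Z=z}, &&X=x\text{ is possible and }Y=y\text{ isn't;}\\ &\text{in }\mathfrak M_{\vec F=\vec f\wedge Z=z'}, &&Y=y\text{ is possible and }X=x\text{ isn't.}\end{aligned}\tag{5}$$

This entails Wysocki's claim, since switching $Z$ changes the possible values of both variables. It adds that the switch decides between the very events you started with.

An illustration: a dry lawn is possible, and so is a muddy dog, but not both at once. Freeze $R$ at 0. With the sprinkler off, only the first event is possible, and with the sprinkler on, only the second.

My proof (§6.3) keeps Wysocki's idea of freezing variables in topological order. By following one fixed pair of events, it does without the independence theorem, the agreement theorem, and common ancestors.

## 5 Conclusion

Both theorems follow from comparing two solutions. Under d-separation, two solutions that agree on the separating set can be spliced. If two possible events exclude each other, the solutions that realize them and stay together longest part at a variable that makes a difference to both.

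These are proofs about underdeterministic models. They don't reprove Verma and Pearl's theorem for arbitrary graphoid relations, or Wysocki's auxiliary agreement theorem, since neither is needed any longer.

## 6 Proofs

### 6.1 The independence theorem

An open path is unblocked, because every interior non-collider has an edge of the path pointing out of it. So d-separation entails that no node of $\vec Y$ is reached, and this is all I'll use.

The sets $\vec S$ and $\vec T$ from (3) are disjoint, and

$$\vec X\subseteq\vec S,\qquad\vec Y\subseteq\vec T,\qquad\vec Z\subseteq\vec S\vec T.$$

Take any edge $P\to V$ with $P\notin\vec Z$. When extending an open path from $\vec X$ to show that a node is reached, I may assume that the node isn't already on the path, since initial segments of open paths are open.

1. *If $V\in\vec T$, then $P\in\vec T$.* Otherwise, extend an open path from $\vec X$ to $P$ by the edge $P\to V$. This creates no collider, so $V$ would be reached.

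2. *If $V\in\vec S$, then $P\in\vec S$.* Since $V$ leads to $\vec X\vec Z$, so does $P$, and it remains to reach $P$. If $V$ leads to $\vec Z$, extend an open path from $\vec X$ to $V$ by $V\leftarrow P$. Only $V$ can become a collider, so the path stays open. If $V$ doesn't lead to $\vec Z$, it leads to $\vec X$ by a directed path that avoids $\vec Z$. Put $P\to V$ in front of that path and read it backward: it is an open path from $\vec X$ to $P$.

Now let $s$ and $t$ be solutions that agree on $\vec Z$. Let $u$ equal $s$ on $\vec S$ and $t$ on $\vec T$. Then $u$ agrees with $s$ on $\vec S\vec Z$ and with $t$ on $\vec T\vec Z$.

By the second observation, every node in $\vec S$ has all its parents in $\vec S\vec Z$, so $u$ satisfies its equation because $s$ does. By the first, the same goes for $\vec T$ and $t$. Finally, go through the remaining nodes in topological order, giving each any value that its equation returns. The result is a solution that agrees with $s$ on $\vec X\vec Z$ and with $t$ on $\vec Y\vec Z$. ∎

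### 6.2 The causal Markov condition and the intervention corollary

For (4), take $\vec Z=\vec P$ and consider an open path from $X$ with at least one edge. Its first edge can't point out of a parent of $X$, so it points out of $X$. The path has no collider, since the first one would be a descendant of $X$ that leads to $\vec P$, producing a cycle. Hence the path is directed and ends at a descendant of $X$. No node of $\vec N$ is reached, and §6.1 applies. ∎

For the corollary, let $\vec A$ be the nodes that lead to $\vec Y$. This set contains the parents of all its members. Any assignment over $\vec A$ that satisfies their equations extends to a solution, by filling in the other nodes in topological order. So the possible values of $\vec A$, and therefore of $\vec Y$, are determined by those equations alone, and the intervention leaves them intact. ∎

### 6.3 Dependence entails causation

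Let $X=x$ and $Y=y$ be possible but not co-possible. Choose a solution $s$ on which $X=x$ and a solution $t$ on which $Y=y$ so that they agree on as long an initial segment of the topological order as possible. Let $\vec F$ be that segment, which may be empty, and let $\vec f$ be their common values on it. Since $s\neq t$, there is a next variable $Z$, to which $s$ gives $z$ and $t$ gives $z'\neq z$.

The initial segment $\vec FZ$ contains the parents of all its members, and the values $\vec f,z$ satisfy its original equations because they come from $s$. Hence the solutions to $\mathfrak M_{\vec F=\vec f\wedge Z=z}$ are exactly the solutions to $\mathfrak M$ that begin with $\vec f,z$. One of them, $s$, has $X=x$. None has $Y=y$, for it would agree with $s$ longer than $t$ does.

That is the first line of (5). The second follows by exchanging the roles of the two events. ∎

### 6.4 The graphoid axioms and the other desiderata

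Nothing above uses these claims, but they complete the list in Wysocki's conclusion. In form (1), independence is an embedded multivalued dependency (Fagin, 1977), and the axioms have the verifications familiar from database theory.

1. *Symmetry:* $\vec X\perp\vec Y\mid\vec Z$ entails $\vec Y\perp\vec X\mid\vec Z$. Exchange $s$ and $t$.

2. *Decomposition:* $\vec X\vec W\perp\vec Y\mid\vec Z$ entails $\vec X\perp\vec Y\mid\vec Z$. Use the same splice.

3. *Weak union:* $\vec X\vec W\perp\vec Y\mid\vec Z$ entails $\vec X\perp\vec Y\mid\vec W\vec Z$. If $s$ and $t$ also agree on $\vec W$, their splice agrees with both there.

4. *Contraction:* $\vec X\perp\vec Y\mid\vec Z$ and $\vec W\perp\vec Y\mid\vec X\vec Z$ entail $\vec X\vec W\perp\vec Y\mid\vec Z$. Splice $s$ and $t$ by the first premise, obtaining $u$. Since $s$ and $u$ agree on $\vec X\vec Z$, splice them by the second.

For the two remaining desiderata, Wysocki's own arguments are already short, and I follow them. Suppose $X$ causes another variable $Y$: under $\vec F=\vec f$, the event $Y=y$ is possible when $X$ is set to $x$ but not when it is set to $x'$.

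*Causes and effects are dependent* in the witness model, which freezes $\vec F$ at $\vec f$ and has the equation $X\leftarrow x,x'$. Its solutions are those of $\mathfrak M_{\vec F=\vec f\wedge X=x}$ together with those of $\mathfrak M_{\vec F=\vec f\wedge X=x'}$. So $X=x'$ and $Y=y$ are possible in it but not co-possible.

*Intermediaries screen off.* Intervene on an interior node of every directed path from $X$ to $Y$. Then $X$ no longer leads to $Y$, and further interventions add no edges. By the intervention corollary, setting $X$ changes the possible values of $Y$ under no contingency, so $X$ doesn't cause $Y$ in the resulting model. ∎
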